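# A Short Proof of the Major–Rejtő Tail Bound for Multiple Stochastic Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the standardized empirical measure of $n$ independent random variables with common distribution $\mu$ on a measurable space $X$. Let $X_t$, $0\le t\le1$, be measurable sets increasing from $\emptyset$ to $X$ with $\mu(X_t)=t$. For a measurable function $f$ on $X^s$ with $|f|\le1$, denote by $\mathcal I(t)$ the integral of $f$ over $X_t\times X^{s-1}$ with respect to the $s$-th power of $\mu_n$. We give an elementary, self-contained proof of the inequality

$$P\Big(\sup_{0\le t\le1}|\mathcal I(t)|\ge x\Big)\le 101\cdot2^s\exp\{-x^{2/s}/256\},\qquad x>0 .$$

Major and Rejtő proved it, with unspecified constants depending on $s$, for separable metric spaces and functions vanishing on the diagonals. The present proof consists of one moment calculation and a bisection of the parameter interval.

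*Key words and phrases.* Multiple stochastic integrals, empirical measure, moment method, maximal inequality.

## 1. Introduction

This note deals with integrals of a bounded function of $s$ variables with respect to the $s$-th power of a standardized empirical measure. Such integrals arise as remainder terms when a non-parametric estimator, for instance the product limit estimator, is linearized. To control the remainder uniformly, one has to let the domain of the first variable run through an increasing family of sets. Major and Rejtő [mr] estimated the tail of the resulting supremum, and our aim is to give a simple proof of their theorem.

Let $\xi_1,\dots,\xi_n$ be independent random variables with common distribution $\mu$ on a measurable space $(X,\mathcal X)$. We may take the underlying probability space to be complete. Write $\delta_u$ for the unit mass at $u$, and put

$$\mu_n=\frac1{\sqrt n}\sum_{i=1}^n(\delta_{\xi_i}-\mu).$$

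Fix sets $X_t\in\mathcal X$, $0\le t\le1$, satisfying the same condition as in [mr].

**Property (i).** The sets $X_t$ increase with $t$, $X_0=\emptyset$, $X_1=X$, and $\mu(X_t)=t$ for every $t$.

For a bounded function $f$ on $X^s$, measurable with respect to the product $\sigma$-algebra, define

$$\mathcal I(t)=\int_{X_t}\int_X\cdots\int_X f(u_1,\dots,u_s)\,\mu_n(du_1)\dots\mu_n(du_s),$$

where $u_1$ is the variable restricted to $X_t$.

**Theorem 1.** *Let $n,s\ge1$, let the sets $X_t$ have Property (i), and let $f$ be a measurable function on $X^s$ with $|f|\le1$. Then*

$$P\Big(\sup_{0\le t\le1}|\mathcal I(t)|\ge x\Big)\le C_s\exp\{-\alpha_sx^{2/s}\}\qquad\text{for all }x>0, \tag{1.1}$$

*with $C_s=101\cdot2^s$ and $\alpha_s=1/256$.*

*Remark.* Theorem 1 of [mr] is inequality (1.1), with unspecified constants, under the further assumptions that $X$ is a separable metric space and that $f$ vanishes whenever two of its arguments agree. Neither assumption is needed here. For $s=1$ and $f\equiv1$ we get the inequality of Dvoretzky, Kiefer and Wolfowitz [dkw] with a weaker constant in the exponent.

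The earlier proofs known to us follow one of two routes. The proof in [mr] takes as given the case of the uniform distribution on $[0,1]$, which is the main result of Major's paper [m1]. It transfers that result by several approximations with step functions, and then treats the supremum by a conditioning argument. The second route goes through general theorems on suprema over classes of kernels, such as Corollary 2 in [m3]; see [dg] for related results on $U$-processes. The proof in [m3] relies on the moment estimates obtained from a diagram formula in [m2], a reduction to degenerate $U$-statistics, symmetrization, and a tail bound for polynomials of Rademacher variables. We use none of these results. Our tools are Fubini's theorem, the Borel–Cantelli lemma, and the inequalities of Markov and Minkowski.

The ingredients of our argument are classical. For fixed $t$ the variable $\mathcal I(t)$ is a canonical von Mises statistic with a bounded kernel, and the tail bound for such statistics is contained in the work of Borisov [bo]; see also [ru]. Discarding the terms in which some index occurs only once, and counting the others, is the usual method of moments. The use of two adjacent increments to control a process with jumps goes back to Chentsov [ch]. The bisection in Lemma 2 is adapted from Billingsley [bi, Section 10], whose book also contains an estimate of type (2.2) for the ordinary empirical process. Splitting a supremum into a finite maximum and a remainder is standard too, and is done for instance in [m3].

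What we add is the observation that a single count gives both the high moments of $\mathcal I(t)$ and Chentsov's condition, uniformly in $n$, and that these two facts already imply (1.1).

Section 2 contains two lemmas. The first gives the moment estimates, and the second compares the supremum with the maximum over a dyadic grid. In Section 3 we choose the grid and obtain Theorem 1.

## 2. Proof of two auxiliary Lemmas

The assumptions of Theorem 1 are in force from now on. Put

$$M=\sup_{0\le t\le1}|\mathcal I(t)|,\qquad M_k=\max_{0\le j\le2^k}|\mathcal I(j2^{-k})|,\quad k=0,1,\dots$$

The plan is as follows. High moments give an exponentially small tail for each $\mathcal I(t)$, so we can afford a union bound over a grid with exponentially many points. On so fine a grid the fourth moment of $M-M_k$ is itself exponentially small. Hence no exponential inequality is needed for the oscillation between grid points.

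**Lemma 1.** *(i) For $0\le t\le1$ and every integer $p\ge1$,*

$$E\,\mathcal I(t)^{2p}\le(4esp)^{sp}. \tag{2.1}$$

*(ii) For $0\le a\le t\le b\le1$,*

$$E\big[(\mathcal I(t)-\mathcal I(a))^2(\mathcal I(b)-\mathcal I(t))^2\big]\le(8es)^{2s}(t-a)(b-t). \tag{2.2}$$

*Proof.* Put $\nu_i=\delta_{\xi_i}-\mu$ and $\rho_i=\delta_{\xi_i}+\mu$, so that $|\nu_i|\le\rho_i$ and $\rho_i(X)=2$. A product of integrals is the integral of the product of their kernels, written in separate variables. Thus both left-hand sides have the form

$$E\int g\,\mu_n(du_1)\dots\mu_n(du_{2m})=n^{-m}\sum_{i_1,\dots,i_{2m}=1}^nE\int g\,\nu_{i_1}(du_1)\dots\nu_{i_{2m}}(du_{2m}), \tag{2.3}$$

where $g$ is a non-random function on $X^{2m}$ with $|g|\le1$. Here $m=sp$ in case (i) and $m=2s$ in case (ii).

Suppose that an index $i$ occurs exactly once among $i_1,\dots,i_{2m}$. Carrying out the other $2m-1$ integrations first, we can write the corresponding integral as $h(\xi_i)-\int h\,d\mu$, where the bounded function $h$ is determined by the $\xi_j$ with $j\ne i$. By independence its expectation is zero.

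Consequently only sequences with at most $m$ different values contribute to (2.3). Their number is at most $(enm)^m$. Indeed, for $n\ge m$ it is at most $\binom nm m^{2m}\le(en/m)^mm^{2m}$, and for $n<m$ there are only $n^{2m}\le(nm)^m$ sequences in all. Each integral in the sum is bounded in absolute value by $2^{2m}$. So (2.3) is at most $n^{-m}(enm)^m4^m=(4em)^m$, which proves (i).

In case (ii) the function $g$ vanishes unless $u_1\in A=X_t\setminus X_a$ and $u_{2s+1}\in B=X_b\setminus X_t$. Each integral in the sum is therefore bounded in absolute value by $4^{m-1}\rho_i(A)\rho_j(B)$, with $i=i_1$ and $j=i_{2s+1}$. Since no sample point can lie in both $A$ and $B$,

$$E\,\rho_i(A)\rho_j(B)=\begin{cases}4\mu(A)\mu(B)&\text{if }i\ne j,\\ 3\mu(A)\mu(B)&\text{if }i=j.\end{cases}$$

The same count now bounds (2.3) by $(4em)^m\mu(A)\mu(B)$, which proves (ii). $\square$

**Lemma 2.** *For every integer $k\ge0$,*

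$$E(M-M_k)^4\le400\,(8es)^{2s}\,2^{-k}. \tag{2.4}$$

*Proof.* We first check that $M_\ell\to M$ almost surely, which also shows that $M$ is measurable. The grid $\{j2^{-\ell}\}$ divides $[0,1]$ into $2^\ell$ intervals $[a,b]$. Outside an event of probability at most $n^22^{-\ell}$, none of the corresponding sets $X_b\setminus X_a$ contains two members of the sample. In that case, for every such interval and every $t\in[a,b]$, one of the sets $X_t\setminus X_a$ and $X_b\setminus X_t$ contains no sample point. The total variation of $\mu_n$ is at most $\sqrt n\,2^{-\ell}$ on this set, and at most $2\sqrt n$ on $X$. So $\mathcal I(t)$ is within $(2\sqrt n)^s2^{-\ell}$ of $\mathcal I(a)$ or of $\mathcal I(b)$, and $0\le M-M_\ell\le(2\sqrt n)^s2^{-\ell}$. The convergence follows from the Borel–Cantelli lemma.

Now let $t$ be the midpoint of one of these intervals $[a,b]$. Comparing $\mathcal I(t)$ with the value at either endpoint gives

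$$|\mathcal I(t)|\le M_\ell+\min\big\{|\mathcal I(t)-\mathcal I(a)|,\ |\mathcal I(b)-\mathcal I(t)|\big\}.$$

As $\min\{v,w\}^4\le v^2w^2$ for $v,w\ge0$, it follows that

$$(M_{\ell+1}-M_\ell)^4\le\sum_{[a,b]}(\mathcal I(t)-\mathcal I(a))^2(\mathcal I(b)-\mathcal I(t))^2 .$$

The sum has $2^\ell$ terms, and $t-a=b-t=2^{-\ell-1}$ in each of them. Hence (2.2) yields $E(M_{\ell+1}-M_\ell)^4\le(8es)^{2s}2^{-\ell-2}$. Applying Minkowski's inequality to $M-M_k=\sum_{\ell\ge k}(M_{\ell+1}-M_\ell)$, we get

$$E(M-M_k)^4\le(8es)^{2s}\Big(\sum_{\ell\ge k}2^{-(\ell+2)/4}\Big)^4=\frac{(8es)^{2s}\,2^{-k}}{4(1-2^{-1/4})^4}\le400\,(8es)^{2s}\,2^{-k}.\qquad\square$$

## 3. Proof of Theorem 1

Given $x>0$, put

$$y=(x/2)^{2/s},\qquad p=\Big\lfloor\frac y{16es}\Big\rfloor,\qquad k=sp .$$

We claim that

$$P(M\ge x)\le101\cdot2^{-k}. \tag{3.1}$$

This is trivial for $p=0$, so let $p\ge1$. Then $y\ge16ek\ge16es$. Since $\mathcal I(0)=0$, only $2^k$ grid points matter in $M_k$. Markov's inequality and (2.1), together with $(x/2)^{2p}=y^k$, give

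$$P\Big(M_k\ge\frac x2\Big)\le2^k\Big(\frac{4ek}y\Big)^k\le2^{-k}.$$

Markov's inequality and (2.4), together with $(x/2)^4=y^{2s}$, give

$$P\Big(M-M_k\ge\frac x2\Big)\le400\Big(\frac{8es}y\Big)^{2s}2^{-k}\le100\cdot2^{-k}.$$

Adding these two bounds proves (3.1). Finally,

$$k\ge\frac y{16e}-s\ge\frac{x^{2/s}}{64e}-s\qquad\text{and}\qquad\frac{\log2}{64e}>\frac1{256},$$

so (3.1) implies (1.1). $\square$
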